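# Can Any Learner Be Uniformly Better? Characterizing Decay at the Instance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling up usually raises average accuracy while lowering accuracy on some instances. Could a better training algorithm avoid this decay? We answer this question for binary classification, with scale measured by the number of training examples and no restriction on architecture or computation. With clean labels, a class can be learned without decay exactly when its minimum star number is finite. With label noise at a constant rate, known or unknown, this is possible exactly when its star number is finite. If the rate may vary across instances, however slightly, the class itself must be finite. In all three cases, error $O(1/n)$ is achievable whenever decay can be avoided at all. We also characterize the classes for which decay can be avoided from some size onward. Finally, every rate-optimal learner for linear classifiers has a noise-free task on which a constant share of its error comes from instances that it almost always got right with less data.

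## 1 Introduction

Progress from scaling is usually reported as an average over a test set. Zhong et al. (2021) looked beneath this average. They defined the accuracy of a single instance by averaging over the randomness of training, and found that BERT-large is worse than BERT-mini on at least 1–4% of instances, including correctly labeled ones. Their finding concerns one training recipe. Is decay a defect of that recipe, or would every recipe suffer from it?

Earlier work points in both directions. For average error, decay is avoidable. Pestov (2022) constructed a consistent learner whose expected error never increases with more data, and Bousquet et al. (2022) showed that any classifier can be given this property at a vanishing cost in error. Kaplun et al. (2023) proved instance-level monotonicity properties in several simplified models of learning. On the other hand, they also found many non-monotone instances in image classification, and methods built to prevent regressions reduce them without eliminating them (Yan et al., 2021). To our knowledge, it has not been determined when a learner without decay exists.

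A naïve solution is to give every instance a default label and abandon it only when the data prove it wrong. This is the closure algorithm (Helmbold et al., 1990; Hanneke, 2024), and it never turns a right answer into a wrong one. However, it learns only special classes, and it is useless under label noise, since **noisy labels never prove anything**. Instance accuracy is an expectation over seeds and samples, so one might hope that randomization removes both limitations.

We show that randomization cannot remove the first limitation, and we determine exactly how far it removes the second (Section 3). For example, thresholds can be learned without decay when labels are flipped at an unknown constant rate. They cannot when the rate is only known to lie between 1% and 1.01% at each instance. Our main construction is a predictor that is never worse than a coin flip on any instance, although it does not know the noise rate. A recursive vote turns it into a learner without decay, at the optimal rate (Section 4).

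We also show that unavoidable decay can be large (Section 5). Under any rate-optimal learner for linear classifiers, instances can be made to follow any prescribed sequence of right and wrong answers across sizes.

## 2 Tasks, Learners, and Decay

Let $\mathcal H$ be a nonempty class of functions from a set $\mathcal X$ to $\{\pm1\}$. A *task* $(D,f,\eta)$ consists of a distribution $D$ on $\mathcal X$, a target $f\in\mathcal H$, and noise rates $\eta(x)$. Training examples are independent. Each consists of $x\sim D$ and the label $f(x)$, flipped with probability $\eta(x)$. We take $D$ to be finitely supported, which avoids questions of measurability.

We consider three noise models, where $[\eta_-,\eta_+]\subset[0,\frac12)$ is fixed and $\eta_+>0$.

- **Clean labels:** $\eta\equiv0$.
- **Constant noise** (Angluin and Laird, 1988): $\eta$ is a constant in $[\eta_-,\eta_+]$. The rate is *known* if $\eta_-=\eta_+$.
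- **Varying noise** (Massart and Nédélec, 2006): $\eta$ is any function into $[\eta_-,\eta_+]$, where $\eta_-<\eta_+$.

A *learner* is a sequence $A_0,A_1,\dots$, where $A_n$ maps $n$ examples and a random seed to a classifier. It knows $\mathcal H$ and the noise model. Its output need not belong to $\mathcal H$, so the architecture may grow with $n$ in any way.

**Instance-Level Metrics.** Following Zhong et al. (2021), we define the instance accuracy and the decaying fraction as
$$\mathrm{Acc}^n_x:=\mathbb P[A_n(x)=f(x)],\qquad \mathrm{Decay}(n,m):=D\{x:\mathrm{Acc}^m_x<\mathrm{Acc}^n_x\}.$$
The probability is over the seed and the examples. We score against $f$, so mislabeled test instances play no role.

Let $\mathrm{Err}_n:=1-\mathbb E_{x\sim D}\mathrm{Acc}^n_x$, and let $\epsilon_n$ be its supremum over tasks. The learner *learns* $\mathcal H$ if $\epsilon_n\to0$.

A learner is *uniformly better from $n_0$* if $\mathrm{Decay}(n,m)=0$ for all tasks and all $m>n\ge n_0$. It is *always* uniformly better if this holds with $n_0=0$, and *eventually* uniformly better if it holds for some $n_0$. The second notion exempts untrained and barely trained models from comparison.

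**Notation.** A *star* of size $k$ consists of points $x_1,\dots,x_k$ and functions $f_0,\dots,f_k\in\mathcal H$ such that, among these points, $f_i$ differs from $f_0$ exactly at $x_i$. It is *centered at* $h:\mathcal X\to\{\pm1\}$ if $f_0=h$ on these points.

The *star number* $\mathrm{star}(\mathcal H)$ is the supremum of the sizes of stars (Hanneke and Yang, 2015). The *minimum star number* $\mathrm{star}_{\min}(\mathcal H)$ counts only stars centered at $h$, and then minimizes over all functions $h$ (Hanneke, 2024).

We write $\mathcal H_{z\mapsto b}$ for the subclass with $f(z)=b$. For $f,g\in\mathcal H$, we write $\mathcal H_{f\ne g}$ for the restriction of $\mathcal H$ to the *contested set* $\{x:f(x)\ne g(x)\}$.

## 3 Characterizing When Decay Is Avoidable

**Theorem 1.** *In each noise model, $\mathcal H$ can be learned by an always (respectively, eventually) uniformly better learner if and only if the corresponding entry of Table 1 is finite.*

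| | Always | Eventually |
|---|---|---|
| Clean labels | $\mathrm{star}_{\min}(\mathcal H)$ | $\sup_{z,b}\mathrm{star}_{\min}(\mathcal H_{z\mapsto b})$ |
| Constant noise | $\mathrm{star}(\mathcal H)$ | $\sup_{f,g}\mathrm{star}(\mathcal H_{f\ne g})$ |
| Varying noise | $\lvert\mathcal H\rvert$ | $\sup_{f,g}\lvert\mathcal H_{f\ne g}\rvert$ |

*Table 1: The quantity that must be finite for decay to be avoidable.*

**Proof Sketch.** Suppose two targets generate the same training data but disagree at $x$. Any change in the prediction at $x$ hurts one of them. A uniformly better learner is therefore *frozen* at $x$: it predicts $+1$ with the same probability at every size. Each point of a star is frozen until it is sampled, and noise carries this constraint from one target to others. Appendix B derives necessity in this way.

For sufficiency, define the *advantage* of a randomized predictor $V$ as $v(x):=\mathbb E[V(x)f(x)]$. Call $V$ *safe* if $v(x)\ge0$ for every task and every $x$. Take two independent copies of the current model, and let an independent $V$ break their ties. This majority vote changes the error at $x$ from $e$ to
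$$e^2+2e(1-e)\frac{1-v}{2}=e-e(1-e)v.\tag{1}$$
Hence a safe predictor can be applied repeatedly without hurting any instance.

To build one under constant noise, we guess the true labels of a few examples that would determine $f(x)$, and test the guess against their noisy labels. An exact cancellation ensures that no wrong guess has negative advantage. This requires an unbiased estimate of $(1-2\eta)^2$ that is valid for every target, which we obtain from Ramsey's theorem. Appendix C gives the full construction. $\square$

Several ingredients have classical sources. Freezing parallels the fact that unbiased tests have constant power on the boundary of the null (Lehmann and Romano, 2005). Safe predictors relax the reliable learners of Rivest and Sloan (1988). Recursive majorities of three appear in Schapire (1990), and unbiased correction for a known noise rate appears in Natarajan et al. (2013).

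### 3.1 Understanding the Conditions

Table 2 applies the theorem to four classes on $\mathbb R$. All have VC dimension at most four.

| | Clean labels | Constant noise | Varying noise |
|---|---|---|---|
| Thresholds | always | always | never |
| Intervals | always | never | never |
| Unions of two intervals | never | never | never |
| Singletons | always | eventually | eventually |

*Table 2: The strongest achievable form of uniform improvement.*

Thresholds have star number two, but infinitely many patterns on a contested set. For intervals, a star with an all-positive center has size at most two, while contested sets contain arbitrarily large stars with an all-negative center.

For unions of two intervals, any $h$ is constant on an infinite subset of $[0,1]$. Every finite part of that subset carries a star centered at $h$, using only functions that are negative at $2$. Singletons have arbitrarily large stars, but their contested sets have at most two points.

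**Conclusion.** Ordinary learnability depends only on the VC dimension, in all three noise models. Learnability without decay separates all three.

## 4 Cost of Avoiding Decay

We next ask how quickly a uniformly better learner can learn.

**Theorem 2.**

*(a) With clean labels and $s=\mathrm{star}_{\min}(\mathcal H)$, every always uniformly better learner has*
$$\epsilon_n\ge\frac{\min(s-1,n)}{2e(n+1)},$$
*and some such learner has $\epsilon_n\le s/(n+1)$.*

*(b) In either noisy model, if the "Always" entry of Table 1 is finite, some always uniformly better learner has $\epsilon_n=O(1/n)$. If it is infinite, not even an eventually uniformly better learner has this rate.*

*(c) With known constant noise, $\gamma=1-2\eta$ and $s=\mathrm{star}(\mathcal H)<\infty$, some always uniformly better learner has*
$$\epsilon_n\le\frac{Cs^2\log(2n/\gamma)}{\gamma^2n},$$
*where $C$ is an absolute constant.*

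The upper bound in (a) is attained by the generalized closure algorithm of Hanneke (2024). The lower bound shows that no use of seeds improves on it by more than a constant factor when $2\le s\le n$.

The rate in (b) is optimal for any learner once $|\mathcal H|\ge3$. Indeed, two targets then agree at one point and differ at another, and the second point can be given mass $1/(n+1)$. Theorem 2 is proved in Appendices B–D.

## 5 Quantifying the Unavoidable Decay

Theorem 1 counts every decrease, however small. Zhong et al. (2021) also found instances whose accuracy falls by at least $0.9$. We now show that such drops are unavoidable too, as is every longer pattern of gains and losses.

Let $\mathcal H$ be the affine halfspaces in $\mathbb R^d$, with clean labels. The optimal error has order $d/n$ (Haussler et al., 1994).

**Theorem 3.** *For every $J\ge2$, $C\ge1$ and $\delta\in(0,1)$, there are an integer $R$ and a constant $c>0$ with the following property. Let $d\ge2J$, and let a learner satisfy $\epsilon_m\le Cd/m$ for all $m\ge1$. Fix $n\ge d$, sizes $n_j=R^{2j-1}n$, and any pattern $\pi\in\{0,1\}^J$. Then on some task,*
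$$D\{x:\ |\mathrm{Acc}^{n_j}_x-\pi_j|\le\delta\text{ for all }j\le J\}\ \ge\ \frac{cd}{n_J}.$$

**Proof Sketch.** We surround an instance with nested regions whose labels follow $\pi$. At size $n_j$, one region is too heavy for an accurate learner to ignore, while the next is too light to be sampled. The learner must therefore follow the label of the former. We plant order $d$ such instances at once. See Appendix E. $\square$

**Conclusion.** Take $\pi=(1,0)$ and $\delta=0.05$. The instances in the theorem lose at least $0.9$ in accuracy, and they account for at least a $0.95c/C$ share of the larger model's error. The proof fixes $D$ in advance, so unlimited unlabeled data from $D$ does not help.

## 6 Discussion and Future Directions

Observing decay does not by itself show that a training algorithm is flawed, since even very simple classes force it on every learner. We discuss three limits of our results.

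**Model Size and Data.** We let the training set grow, whereas Zhong et al. (2021) held it fixed and changed the architecture. Our impossibility results cover every schedule that scales models together with data. They do not identify the cause of decay in that experiment.

**Approximate Improvement.** The decay forced by noise in Theorem 1 may be very small. It would be useful to know the least possible amount for each class. One could also let the starting size $n_0$ depend on the task.

**Efficiency.** Our learners need not be computationally efficient. For unknown constant noise, the constant in Theorem 2(b) involves a Ramsey number. We do not know whether the polynomial dependence in Theorem 2(c) extends to this case.

## References

- D. Angluin and P. Laird. 1988. Learning from noisy examples. *Machine Learning*, 2.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. 2022. Monotone learning. *COLT*. arXiv:2202.05246.
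- S. Hanneke. 2024. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*.
- S. Hanneke and L. Yang. 2015. Minimax analysis of active learning. *JMLR*, 16.
- D. Haussler, N. Littlestone, and M. Warmuth. 1994. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115.
- D. Helmbold, R. Sloan, and M. Warmuth. 1990. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5.
- G. Kaplun, N. Ghosh, S. Garg, B. Barak, and P. Nakkiran. 2023. Deconstructing distributions: A pointwise framework of learning. *ICLR*. arXiv:2202.09931.
- E. Lehmann and J. Romano. 2005. *Testing Statistical Hypotheses*. Springer.
- P. Massart and É. Nédélec. 2006. Risk bounds for statistical learning. *Annals of Statistics*, 34.
- N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. 2013. Learning with noisy labels. *NeurIPS*.
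- V. Pestov. 2022. A universally consistent learning rule with a universally monotone error. *JMLR*, 23.
- R. Rivest and R. Sloan. 1988. Learning complicated concepts reliably and usefully. *AAAI*.
- R. Schapire. 1990. The strength of weak learnability. *Machine Learning*, 5.
- S. Yan et al. 2021. Positive-congruent training: Towards regression-free model updates. *CVPR*.
- R. Zhong, D. Ghosh, D. Klein, and J. Steinhardt. 2021. Are larger pretrained language models uniformly better? Comparing performance at the instance level. *Findings of ACL*. arXiv:2105.06020.

## A Facts About Stars

Fix a class $\mathcal G$ and $f\in\mathcal G$. A sequence of points $T$ *forces* $x$ for $f$ if every $g\in\mathcal G$ that agrees with $f$ on $T$ also agrees with it at $x$. Sequences may repeat points, and distances between label patterns are Hamming distances.

The first lemma collects standard facts (see Hanneke and Yang, 2015). We include the short proofs.

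**Lemma 1.** *Suppose $\mathrm{star}(\mathcal G)\le s$.*

*(a) If $T\sim D^m$ and $x\sim D$ independently, then $T$ fails to force $x$ with probability at most $s/(m+1)$.*

*(b) If a finite $T$ forces every point of a set, so does a subsequence of length at most $s$.*

*(c) Every cover of a finite set by sets $\{g\ne f\}$, $g\in\mathcal G$, has a subcover of size at most $s$.*

*(d) On a finite sequence, the patterns of $\mathcal G$ within distance $r$ of $f$ together differ from $f$ in at most $sr$ positions. There are at most $(sr+1)^s$ such patterns.*

**Proof.** (a) Among $m+1$ entries, those not forced by the others form a star. The claim follows by exchangeability.

(b) Take a minimal such subsequence. For each entry, some function agrees with $f$ on the other entries but not on the whole set. This function must disagree with $f$ at the omitted entry, so the subsequence is a star.

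(c) Each member of a minimal subcover contains a point that no other member contains. These points form a star.

(d) The first claim follows from (c). Shattered sets are stars, so the VC dimension is at most $s$. Sauer's lemma then allows at most $(N+1)^s$ patterns on any $N$ positions. $\square$

**Lemma 2.** *For every $s$ there is $N(s)$ such that, if $\mathrm{star}(\mathcal G)\le s$, every sequence of $N(s)$ points contains three entries on which $\mathcal G$ misses some pattern.*

**Proof.** Put $k=s+1$. Color each subsequence of length $k+1$ by the set of patterns that $\mathcal G$ realizes on it. By Ramsey's theorem, if $N(s)$ is large enough, there is a subsequence of length $8k-1$ within which all these colors coincide. Write it as
$$B_0,\ a,\ B_1,\ b,\ B_2,\ c,\ B_3,$$
where each block $B_i$ has length $2k-1$.

Suppose some $g\in\mathcal G$ has pattern $(+,-,+)$ on $(a,b,c)$, and let $w_i$ be its majority sign on $B_i$. If $w_0=w_1=-$, then $a$ has $k$ points of the opposite sign on each side. If $w_2=w_3=-$, then $c$ does. In all other cases $b$ does.

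So for some sign $w$, the function $g$ realizes $k$ copies of $w$, then $-w$, then $k$ more copies of $w$. The windows of length $k+1$ in this pattern show that the common color contains every pattern with exactly one $-w$. Take any $k+1$ entries and delete the last one. This gives a star of size $k>s$, a contradiction. Hence $(+,-,+)$ is missed. $\square$

## B Proof of Theorem 1: Necessity

**Formal Setup.** Throughout this appendix, the learner is uniformly better from $n_0$, and $m,m'\ge n_0$. We show that $\epsilon_n\not\to0$ when the relevant entry of Table 1 is infinite.

**Lemma 3 (Freezing).** *If some $f'\in\mathcal H$ agrees with $f$ on the support of $D$ but not at $x$, then $\mathrm{Acc}^m_x=\mathrm{Acc}^{n_0}_x$ on the task $(D,f,\eta)$.*

**Proof.** Mix $D$ with a point mass at $x$, of weight $\beta>0$. On the resulting task, $\mathrm{Acc}^m_x\ge\mathrm{Acc}^{n_0}_x$. Both sides are polynomials in $\beta$, so the inequality also holds at $\beta=0$. The same is true for the target $f'$. At $\beta=0$ the two tasks generate identical data and have complementary accuracies at $x$. Both inequalities are therefore equalities. $\square$

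We use two further observations. Write $D_{-x}$ for $D$ conditioned on avoiding $x$.

First, let $D$ be uniform on $k\ge2$ points, and suppose $\mathrm{Acc}^m_x=\mathrm{Acc}^{n_0}_x$ on $(D_{-x},f,\eta)$ for each of them. The total variation distance between $D$ and $D_{-x}$ is $1/k$. Hence on $(D,f,\eta)$,
$$|\mathrm{Err}_m-\mathrm{Err}_{n_0}|\le(m+n_0)/k.\tag{2}$$
By Lemma 3, this applies to the points of any star, with target $f_0$.

Second, let $\eta\equiv\eta_+$ and $\lambda:=\eta_+/(1-\eta_+)$. Changing the target multiplies the probability of an example by at least $\lambda$. So if $g=-f$ on the support of $D$, then for every $n$,
$$\mathrm{Err}_n(f)\ge\lambda^n\big(1-\mathrm{Err}_n(g)\big).\tag{3}$$

### B.1 Clean Labels

*Always.* Choose $h$ so that $A_0$ predicts $-h(x)$ with probability at least $\frac12$ at each $x$. There is a star centered at $h$ of size $k=\min(\mathrm{star}_{\min}(\mathcal H),n+1)$, and we may assume $k\ge2$. Use the target $f_0$. Give each of $x_1,\dots,x_{k-1}$ mass $1/(n+1)$, and give the rest to $x_k$.

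For $i<k$, the sample misses $x_i$ with probability at least $1/e$. Conditioned on this event it is drawn from $D_{-x_i}$, so by Lemma 3 the learner errs at $x_i$ with probability at least $\frac12$. Therefore
$$\epsilon_n\ge\frac{k-1}{2e(n+1)}.$$
This proves necessity, together with the lower bound in Theorem 2(a).

*Eventually.* Given $k$, choose $z,b$ with $\mathrm{star}_{\min}(\mathcal H_{z\mapsto b})\ge k$. Define $h$ as above, using $A_{n_0}$ trained on $n_0$ copies of $(z,b)$. Take a star of size $k$ in $\mathcal H_{z\mapsto b}$ centered at $h$, and use the target $f_0$. Give $z$ mass $\frac12$ and each $x_i$ mass $1/(2k)$.

Under $D_{-x_i}$, the model $A_{n_0}$ errs at $x_i$ with probability at least $2^{-n_0-1}$. By Lemma 3, so does $A_m$. Hence
$$\epsilon_m\ge2^{-n_0-2}\Big(1-\frac1{2k}\Big)^m.$$
Letting $k\to\infty$ gives $\epsilon_m\ge2^{-n_0-2}$ for every $m$.

### B.2 Constant Noise

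We use only tasks with $\eta\equiv\eta_+$. In both cases we show that, for arbitrarily large $k$,
$$\lambda^m(1-\epsilon_m)\le\epsilon_{m'}+(m+m'+2n_0)/k.\tag{4}$$
If $\epsilon_n\to0$, then letting $k\to\infty$ and then $m'\to\infty$ gives $\epsilon_m=1$ for every $m$, a contradiction.

*Always.* Take a star of size $k$ and the target $f_0$. By (2), at some point $x_i$ the untrained model errs with probability at most $\epsilon_{m'}+m'/k$. Now let $D$ be the point mass at $x_i$. Since there is no decay, $\mathrm{Err}_m(f_0)$ obeys the same bound. Applying (3) with $g=f_i$ gives (4).

*Eventually.* Take a star of size $2k$ inside a contested set $\{g_1\ne g_2\}$. At each of its points, one of $g_1,g_2$ disagrees with $f_0$. So some $g\in\{g_1,g_2\}$ equals $-f_0$ on $k$ of these points. Let $D$ be uniform on them. Applying (2) twice bounds $\mathrm{Err}_m(f_0)$ by the right side of (4), and (3) gives the left side.

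### B.3 Varying Noise

*Eventually.* Choose $f,g$ and $2^k$ functions that are distinct on $\{f\ne g\}$, where $k\ge2$. Let $U\subseteq\{f\ne g\}$ be a minimal finite set on which they remain distinct. Then $|U|\ge k$. By minimality, for each $x\in U$, two of the functions agree on $U\setminus\{x\}$ and differ at $x$. Let $D$ be uniform on $U$.

Fix $x\in U$. Draw inputs from $D_{-x}$, and label each $u$ positive with probability $\theta_u$. Then
$$\mathbb P[A_m(x)=+1]-\mathbb P[A_{n_0}(x)=+1]$$
is a polynomial in $\theta$. Apply Lemma 3 to the two functions above, with every allowed $\eta$. The polynomial vanishes on a box with nonempty interior, so it vanishes identically.

Thus (2) holds for *every* target. With $\eta\equiv\eta_+$, both $\mathrm{Err}_{n_0}(f)$ and $\mathrm{Err}_{n_0}(g)$ are at most $\epsilon_m+(m+n_0)/k$. Applying (3) and letting $k\to\infty$ gives $\epsilon_m\ge\lambda^{n_0}(1-\epsilon_m)$. Hence $\epsilon_m\not\to0$.

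*Always.* Suppose $\epsilon_n\to0$. We have shown that $s=\mathrm{star}(\mathcal H)$ and $M=\sup_{f,g}|\mathcal H_{f\ne g}|$ are both finite. Fix $f\in\mathcal H$. Any finite subclass is distinguished by a finite set of points, each lying in some set $\{g\ne f\}$. By Lemma 1(c), at most $s$ such sets cover these points. The subclass therefore has at most $M^s$ members, and so $|\mathcal H|\le M^s$. $\square$

## C Proof of Theorem 1: Sufficiency

Different copies of a predictor always use disjoint examples and independent seeds. We write $\gamma_0:=1-2\eta_+$.

### C.1 Clean Labels

Let $h$ attain $s=\mathrm{star}_{\min}(\mathcal H)$. Predict $h(x)$ if every function consistent with the sample does, and predict $-h(x)$ otherwise. An error occurs exactly when $f(x)=h(x)$ and the sample does not force $x$. This event shrinks as examples are added, so there is no decay.

Among $n+1$ entries, those with $f=h$ that are not forced by the others form a star centered at $h$. By exchangeability, $\epsilon_n\le s/(n+1)$. This completes Theorem 2(a).

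For the eventual version, read the first example $(z,b)$, and run this rule for $\mathcal H_{z\mapsto b}$ on the remaining examples. The resulting learner is uniformly better from $1$, with error at most $\sup_{z,b}\mathrm{star}_{\min}(\mathcal H_{z\mapsto b})/n$.

### C.2 From Safe Predictors to Learners

**Lemma 4.** *Let $L\ge1$ be a nondecreasing function. Suppose that for each $m\ge1$ there is a safe predictor $V_m$ that uses at most $C_0m$ examples. Suppose also that on every task, its advantage is at least $c>0$ outside a set of mass at most $L(m)/m$. Then some always uniformly better learner has $\epsilon_n\le C'L(n)/n$, where $C'$ depends only on $C_0$ and $c$.*

**Proof.** Replace $V_m$ by the majority of a large odd number of copies, depending only on $c$. It remains safe and uses at most $C_1m$ examples, for some $C_1\ge1$. Its error is at most $0.01$ outside the exceptional set.

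Let $W_0$ be a fair coin. Let $W_k$ be the majority of two copies of $W_{k-1}$ and one copy of $V_{3^k}$. By induction, $W_k$ uses at most $C_13^{k+1}$ examples. Let $A_n=W_k$ for the largest $k\ge0$ with $C_13^{k+1}\le n$, and let $A_n=W_0$ if there is none. By (1), the error $e_k(x)$ of $W_k$ is nonincreasing in $k$ and at most $\frac12$.

In a round where $x$ is not exceptional, its error goes from $e$ to at most $e(e+0.02)$. One such round brings it to at most $0.26$, and two bring it below $0.073$. Each further such round divides it by more than four. So if the last $j$ rounds are not exceptional for $x$, then $e_k(x)\le4^{1-j}$.

For each $x$, take the largest such $j\le k$. The instances with a given $j<k$ are exceptional in round $k-j$, so they have mass at most $L(3^k)3^{j-k}$. This bound holds trivially for $j=k$. Therefore
$$\mathbb E_x e_k(x)\le\sum_{j=0}^k4^{1-j}L(3^k)3^{j-k}\le16L(3^k)3^{-k}.$$
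Since $n/(9C_1)<3^k\le n$, the claim follows. $\square$

### C.3 A Safe Predictor for Varying Noise

Call two points *twins* if every function in $\mathcal H$ gives them the same label. Let $V_m(x)$ be the observed label of the first twin of $x$ among $m$ examples, or a fair coin if there is none.

If the twins of $x$ have mass $\beta$, the advantage is at least $\gamma_0(1-(1-\beta)^m)$. So $V_m$ is safe, and its advantage is at least $\gamma_0/2$ when $\beta\ge1/m$. A finite $\mathcal H$ has at most $2^{|\mathcal H|}$ twin classes, so Lemma 4 applies with $L=2^{|\mathcal H|}$ and gives error $O(1/n)$.

### C.4 A Safe Test for Constant Noise

Let $\gamma=1-2\eta$, which the learner need not know, and let $\mathcal G:=\mathcal H\cup(-\mathcal H)$. In the constant-noise constructions of this appendix, forcing refers to $\mathcal G$.

On any subset of $\mathcal X$,
$$\mathrm{star}(\mathcal G)\le2\,\mathrm{star}(\mathcal H)+2.\tag{5}$$
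Indeed, in a star of size $2a+3$, at least $a+2$ of the functions $f_i$ with $i\ge1$ lie in $\mathcal H$, or at least $a+2$ lie in $-\mathcal H$. One of them serves as a center for the other $a+1$.

Fix an odd integer $s$, and put $K=N(s)+3s$. The procedure $\mathrm{Test}(T,\sigma,x)$ receives $s$ examples at points $T$ and a guess $\sigma\in\{\pm1\}^s$. Both must be chosen without looking at the labels $y_1,\dots,y_s$ of these examples. It draws $K$ fresh examples and checks two conditions:

1. Some function in $\mathcal G$ has pattern $\sigma$ on $T$, and all such functions give $x$ the same label $b$.
2. The fresh examples contain $(s-1)/2$ disjoint triples, on each of which $\mathcal G$ misses a pattern.

If either condition fails, it returns a fair coin. By repeated use of Lemma 2, condition 2 holds whenever the fresh points lie in a set on which $\mathcal G$ has star number at most $s$.

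Otherwise, select the triples using only their points. Suppose triple $l$ misses the pattern $\pi$ and has observed labels $y'_1,y'_2,y'_3$. Define
$$Q_l:=-\sum_{1\le i<j\le3}\pi_i\pi_jy'_iy'_j,$$
and
$$\phi:=\frac{1}{2^{s-1}3^{(s-1)/2}}\sum_{\substack{I\subseteq\{1,\dots,s\}\\|I|\text{ odd}}}\ \prod_{i\in I}\sigma_iy_i\prod_{l=1}^{(s-|I|)/2}Q_l.$$
Since $|Q_l|\le3$, we have $|\phi|\le1$. The test returns $b$ with probability $(1+\phi)/2$, and $-b$ otherwise.

**Lemma 5.** *Condition on $\sigma$ and on all sampled points. The advantage of the test is $3^{-(s-1)/2}\gamma^s$ if both conditions hold and $f|_T=\pm\sigma$. Otherwise it is zero.*

**Proof.** Assume both conditions hold. Since $\mathcal G=-\mathcal G$, a triple that misses $\pi$ also misses $-\pi$. So the three true labels, multiplied coordinatewise by $\pi$, are not all equal. The pairwise products of three signs that are not all equal sum to $-1$. Each observed label has mean $\gamma$ times the true label, and the flips are independent. Hence $\mathbb EQ_l=\gamma^2$ for every target.

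Let $z_i$ be $\sigma_i$ times the true label of the $i$th entry of $T$. By independence, the term indexed by $I$ has mean $\gamma^s\prod_{i\in I}z_i$. Moreover,
$$\sum_{|I|\text{ odd}}\prod_{i\in I}z_i=\frac12\Big(\prod_i(1+z_i)-\prod_i(1-z_i)\Big).$$
Therefore
$$\mathbb E\phi=3^{-(s-1)/2}\gamma^s\big(\mathbf 1[f|_T=\sigma]-\mathbf 1[f|_T=-\sigma]\big).$$
The advantage equals $b\,f(x)\,\mathbb E\phi$. If $f|_T=\sigma$, condition 1 gives $f(x)=b$. If $f|_T=-\sigma$, the same condition applied to $-f$ gives $f(x)=-b$. $\square$

We write $c_0:=3^{-(s-1)/2}\gamma_0^s$.

### C.5 A Safe Predictor for Constant Noise

Suppose $\mathrm{star}(\mathcal H)<\infty$. By (5), we can take an odd $s\ge\mathrm{star}(\mathcal G)$.

On a fixed sequence of points, let $\hat f$ be a pattern of $\mathcal G$ closest to the observed labels, with ties broken by a fixed rule. By Hoeffding's inequality, a pattern at distance $j$ from $f$ fits at least as well as $f$ with probability at most $e^{-\gamma_0^2j/2}$. Lemma 1(d) gives
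$$\mathbb P[\mathrm{dist}(\hat f,f)>r]\le\sum_{j>r}(sj+1)^se^{-\gamma_0^2j/2}.$$
Fix $r=r(s,\gamma_0)$ that makes this at most $\frac12$.

The predictor $V_m$ draws a sample $U_1$ of size $2s(m+s)$ and a sample $U_2$ of size $m+s$. It then proceeds as follows.

1. Compute $\hat f$ on $U_1$. Choose uniformly a pattern of $\mathcal G$ within distance $r$ of $\hat f$, and extend it to some $g\in\mathcal G$.
2. If $U_2$ does not force $x$ for $g$, return a fair coin.
3. Otherwise, use Lemma 1(b) to select $s$ entries $T$ of $U_2$ that force $x$ for $g$. Return $\mathrm{Test}(T,g|_T,x)$.

The labels of $U_2$ are used only inside the test, so $V_m$ is safe by Lemma 5.

Given the points, $g=f$ on $U_1$ with probability at least $\frac12(sr+1)^{-s}$. By Lemma 1(a) and a union bound, $U_1$ forces all of $U_2$ for $f$ with probability at least $\frac12$. Hence $g=f$ on $U_2$ with probability at least $\rho:=\frac14(sr+1)^{-s}$. Lemma 5 now gives
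$$v(x)\ge c_0\big(\rho-\mathbb P[U_2\text{ does not force }x\text{ for }f]\big).$$
By Lemma 1(a) and Markov's inequality, $v(x)\ge c_0\rho/2$ outside a set of mass at most $2s/(\rho m)$. Lemma 4 gives error $O(1/n)$. Together with Appendix C.3, this proves the first half of Theorem 2(b).

### C.6 Eventual Improvement Under Noise

Assume that the "Eventually" entry is finite. We choose a safe predictor $V$ and a size $n_0$ as follows.

- *Constant noise.* By (5), take an odd $s$ that bounds the star number of $\mathcal G$ on every contested set of $\mathcal H$. Let $V$ run the test on $s$ fresh examples with a uniformly random guess $\sigma$. Set $n_0=s$.
- *Varying noise.* Let $V$ be the predictor $V_1$ of Appendix C.3. Set $n_0=1$.

Let $W_0$ return a member of $\mathcal H$ that fits $n_0$ observed labels exactly, or an arbitrary member if none does. Let $W_k$ be the majority of two copies of $W_{k-1}$ and one copy of $V$. For $n\ge n_0$, let $A_n$ be the last $W_k$ that uses at most $n$ examples. By (1), this learner is uniformly better from $n_0$.

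For a given task, let $B_\tau$ be the set of instances where the accuracy of $W_0$ or the advantage of $V$ is below $\tau$. Given $\delta\in(0,1)$, take $\tau$ from Lemma 6 below. Outside $B_\tau$, equation (1) multiplies the error by at most $1-\tau^2$ in each round. Inside $B_\tau$, the error mass of $W_k$ is at most that of $W_0$. Since $W_0$ always lies in $\mathcal H$, Lemma 6 bounds this mass by $\delta$. Hence $W_k$ has error at most $(1-\tau^2)^k+\delta$ on every task, and $\epsilon_n\to0$.

**Lemma 6.** *For every $\delta\in(0,1)$ there is $\tau\in(0,1)$ such that $D(B_\tau\cap\{g\ne f\})\le\delta$ for every task and every $g\in\mathcal H$.*

**Proof.** Let $E=\{g\ne f\}$. We may assume $D(E)>\delta$.

*Constant noise.* Let $D_E$ be $D$ conditioned on $E$, and let $m=\lceil2s/\delta\rceil$. Apply Lemma 1(a) on $E$, followed by Markov's inequality. For all $x\in E$ outside a set of $D_E$-mass at most $\delta$, a sample of $m$ points from $D_E$ forces $x$ with probability at least $\frac12$.

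Fix such an $x$. By Lemma 1(b) and a union bound over subsequences, $s$ points from $D_E$ force $x$ with probability at least $1/(2m^s)$. So $s$ points from $D$ force it with probability at least $q:=\delta^s/(2m^s)$.

If they force $x$ and none of their labels is flipped, then $W_0$ is correct. Its accuracy is therefore at least $2^{-s}q$. For $V$, the guess is right with probability $2^{-s}$, and all $K$ fresh points lie in $E$ with probability at least $\delta^K$. By Lemma 5, its advantage is at least $c_02^{-s}q\delta^K$. Take this last quantity as $\tau$.

*Varying noise.* Let $M$ be the finite entry of Table 1. The set $E$ is a union of at most $2^M$ twin classes. Those of mass below $q:=\delta2^{-M}$ have total mass at most $\delta$. On the others, $W_0$ has accuracy at least $q/2$, and $V$ has advantage at least $\gamma_0q$. Take $\tau=\gamma_0q/2$. $\square$

## D Remaining Parts of Theorem 2

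### D.1 The Second Half of (b)

Suppose a learner is uniformly better from $n_0$ and has $\epsilon_m\le C/m$. It suffices to show that $\mathrm{star}(\mathcal H)<\infty$, because under varying noise the argument of Appendix B.3 then gives $|\mathcal H|\le M^s$. Suppose instead that there are arbitrarily large stars, and take $\eta\equiv\eta_+$.

Fix a large $m$ and put $\beta=4C/m$. Let $D$ be uniform on a star of size $k$, with target $f_0$. By (2), there is a point $x_i$ at which $A_{n_0}$, trained under $D_{-x_i}$, errs with probability at most $\epsilon_{m'}+(m'+2n_0)/k$. Choose $m'$ and then $k$ so that this is at most $\beta$.

Mix $D_{-x_i}$ with a point mass at $x_i$, of weight $\beta$. On this distribution $A_{n_0}$ errs at $x_i$ with probability at most $(n_0+1)\beta$. Since there is no decay, so does $A_m$.

Now change the target to $f_i$. The model $A_m$ predicts $f_i(x_i)$ with probability at least $1-\epsilon_m/\beta\ge\frac34$. By Markov's inequality, $x_i$ is sampled at most $16C$ times with probability at least $\frac34$. Both events hold with probability at least $\frac12$.

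On the support, the two targets differ only at $x_i$. Changing the target back to $f_0$ therefore multiplies the probability of these samples by at least $\lambda^{16C}$. Hence
$$\tfrac12\lambda^{16C}\le(n_0+1)\,4C/m,$$
which fails for large $m$. $\square$

### D.2 Part (c)

We may assume $s\ge1$. We start from a nearly safe predictor and then cancel its bias exactly.

Condition on the points $U$ of $m$ examples. Let $\mathcal F$ be the set of patterns of $\mathcal H$ on $U$, so $|\mathcal F|\le(m+1)^s$. Let $\hat f\in\mathcal F$ be closest to the observed labels $y$, with ties broken by a fixed rule. Let $r$ be the least integer with
$$\delta:=(m+1)^se^{-\gamma^2r/2}\le\tfrac14\gamma^s(m+1)^{-s}.$$
Then $r=O(s\gamma^{-2}\log(2m/\gamma))$. By Hoeffding's inequality and a union bound, $\hat f$ is farther than $r$ from the true pattern with probability at most $\delta$.

Set $\phi_0=b$ if every function in $\mathcal H$ within distance $r$ of $\hat f$ on $U$ gives $x$ the label $b$. Set $\phi_0=0$ if these functions disagree at $x$. For each $\sigma\in\mathcal F$, define
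$$a_\sigma:=\mathbb E_\sigma\big[\phi_0\,\mathbf 1[\mathrm{dist}(\hat f,\sigma)>r]\big],$$
where the expectation is over noisy copies of $\sigma$. The learner can compute $a_\sigma$ because it knows $\gamma$, and $|a_\sigma|\le\delta$.

By Lemma 1(b), a set $T_\sigma$ of at most $s$ positions identifies $\sigma$ within $\mathcal F$. Hence
$$\psi_\sigma:=\prod_{i\in T_\sigma}\frac{1+\sigma_iy_i/\gamma}{2}$$
satisfies $\mathbb E\psi_\sigma=\mathbf 1[f|_U=\sigma]$ and $|\psi_\sigma|\le\gamma^{-s}$. It follows that
$$\phi:=\frac12\Big(\phi_0-\sum_{\sigma\in\mathcal F}a_\sigma\psi_\sigma\Big)\in[-1,1].$$
Let $V_m$ predict $+1$ with probability $(1+\phi)/2$. Given $U$, its advantage is exactly
$$\tfrac12\,\mathbb E\big[f(x)\,\phi_0\,\mathbf 1[\mathrm{dist}(\hat f,f)\le r]\big].$$
On the indicated event, $\phi_0\in\{0,f(x)\}$. So $V_m$ is safe.

This conditional advantage is at least $\frac12(1-\delta)\ge\frac38$, unless some function within distance $2r$ of $f$ on $U$ differs from $f$ at $x$. By Lemma 1(d) on the sequence $(U,x)$ and exchangeability, that exception has probability at most $s(2r+1)/(m+1)$ over $U$ and $x$. By Markov's inequality, $v(x)\ge\frac3{16}$ outside a set of mass at most $2s(2r+1)/m$. Lemma 4, with $C_0=1$, $c=\frac3{16}$ and $L(m)=2s(2r+1)$, completes the proof. $\square$

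## E Proof of Theorem 3

**Formal Setup.** Choose an integer $R\ge2J\big(4J(J+1)C+1\big)/\delta$. Let $D$ be uniform on $nR^{2J}$ points of the curve $t\mapsto(t,t^2,\dots,t^d)$, ordered by $t$. Any labeling of these points with at most $d$ sign changes is the sign of a polynomial of degree at most $d$. It is therefore realized by an affine halfspace.

Split the points into $n$ equal consecutive cells of depth $0$. Recursively split each cell into $R^2$ equal consecutive cells, down to depth $J$. A cell of depth $j$ has mass $\beta_j=R^{-2j}/n$, so
$$n_j\beta_{j-1}=R,\qquad n_j\beta_j=1/R.$$
Write $I_j(x)$ for the cell of depth $j$ that contains $x$.

Let $k=\lfloor d/(2J)\rfloor\ge d/(4J)$. In each of the first $k$ cells of depth $0$, independently choose a uniform point $x_i$ and a uniform level $\ell_i\in\{1,\dots,J+1\}$. Put $b_j=2\pi_j-1$ for $j\le J$, and $b_{J+1}=+1$.

Start with the constant labeling $b_1$. For each $i$, and for $j=2,\dots,\ell_i$ in order, overwrite the labels on $I_{j-1}(x_i)$ with $b_j$. The resulting target $f$ has at most $2Jk\le d$ sign changes.

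**Proof.** Fix $j\le J$. Averaging also over the random target, define
$$e_{ij}:=\mathbb P[A_{n_j}(x_i)\ne b_j\mid\ell_i=j].$$
Condition on $\ell_i=j$, on the cell $I_{j-1}(x_i)$, and on the choices made in the other cells. Then $f$ is determined and equals $b_j$ on this cell, and $x_i$ is uniform in it. Summing the errors over these disjoint cells gives
$$\frac{\beta_{j-1}}{J+1}\sum_{i=1}^ke_{ij}\le\frac{Cd}{n_j},\qquad\text{and so}\qquad\frac1k\sum_{i=1}^ke_{ij}\le\frac{4J(J+1)C}{R}.$$

Raising $\ell_i$ from $j$ to $J+1$ changes $f$ only on $I_j(x_i)$. A sample of size $n_j$ meets this cell with probability at most $1/R$. When $\ell_i=J+1$ we have $f(x_i)=+1$, so $|\mathrm{Acc}^{n_j}_{x_i}-\pi_j|$ is the probability of not predicting $b_j$. Summing over $j$, we obtain
$$\frac1k\sum_{i=1}^k\mathbb E\Big[\sum_{j=1}^J\big|\mathrm{Acc}^{n_j}_{x_i}-\pi_j\big|\ \Big|\ \ell_i=J+1\Big]\le\frac{J\big(4J(J+1)C+1\big)}{R}\le\frac\delta2.$$

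By Markov's inequality, the expected number of points $x_i$ that follow $\pi$ within $\delta$ is at least $k/(2(J+1))$. Some target attains this expectation. Each point has mass $\beta_J=1/(Rn_J)$, so the theorem holds with
$$c=\frac1{8J(J+1)R}.\qquad\square$$
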